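# A corrected formula for the Bouligand subdifferential of spectral mappings in Euclidean Jordan algebras

Claude

*Autonomous unpublished manuscript*

**Abstract**

The main theorem of a 2008 note by Baes describes the Bouligand subdifferential of a spectral mapping through that of the symmetric mapping generating it. We show that both implications of this theorem are false, already for $2\times2$ symmetric matrices. For every locally Lipschitz symmetric mapping and every Euclidean Jordan algebra, we prove a corrected formula, in which Jacobians and divided differences pass to the limit together. The proof is short and includes a derivation of the Jacobian formula. At interior points of the domain, we also give a condition under which the original formula holds. This condition is necessary when the algebra is simple and the Bouligand subdifferential of the symmetric mapping is at most countable.

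**Keywords:** Euclidean Jordan algebras, spectral mappings, generalized Jacobians.

**AMS Classification:** 49J52, 17C20, 47A55

## 1 Introduction

Nonsmooth Newton methods [QS93] replace a missing Jacobian by a limit of nearby Jacobians, or by a convex combination of such limits. The limits form the *Bouligand subdifferential* $\partial_B$, whose convex hull is the *Clarke subdifferential* $\partial_C$. In conic optimization, the mapping $G$ to be linearized is often *spectral*: it applies a symmetric mapping $g$ to the eigenvalues $\lambda(u)$ of its argument. One would then like to compute $\partial_BG(u)$ from $g$ alone.

For real-valued spectral functions, transfer formulas of this kind hold in every Euclidean Jordan algebra [LT19]. For mappings, the projection on the positive semidefinite cone is treated in [MS06], and the projection on a symmetric cone in [KTX09]. Ding, Sun, Sun and Toh [DSST20] treat spectral operators on matrix spaces, under hypotheses that include directional differentiability of $g$. Theorem 3.1 of Baes [Bae08] assumes only that $g$ is locally Lipschitz. It asserts that $\partial_BG(u)$ consists exactly of certain operators, each built from a Jordan frame of $u$ and one matrix of $\partial_Bg(\lambda(u))$.

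**That theorem is false as stated, so it has no proof, simpler or otherwise.** Its proof identifies the limit of a divided difference at two merging eigenvalues with a limit of derivatives along the same sequence. But a divided difference is an average of derivatives over a segment, and the two limits can differ. We prove the following instead.

- Theorem 3.1 below describes $\partial_BG(u)$ exactly, for every locally Lipschitz symmetric $g$ and every Euclidean Jordan algebra. Only the coefficients attached to equal eigenvalues change.
- Examples 4.1 and 4.2 refute the two implications of the original theorem. The second also shows that $g(\lambda(u))$ and $\partial_Bg(\lambda(u))$ do not determine $\partial_BG(u)$, so any correct formula needs more data.
- Theorem 4.1 recovers the original formula, at interior points, when the coefficients attached to equal eigenvalues do not depend on the chosen matrix. For simple algebras and at most countable $\partial_Bg(\lambda(u))$, it holds at no other interior point.

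Our proof of the corrected formula uses the spectral theorem, the Peirce decomposition and Birkhoff's theorem. It cites neither of the two results on which [Bae08] rests, namely the Jacobian formula of [Bae07] and the convergence of spectral idempotents. The second is not needed. The first (see also [LS01]) is reproved by comparing $G$ with one explicit polynomial mapping.

Several ingredients are borrowed. Lemma 2.1 is the argument of Hoffman and Wielandt [HW53]. Differentiating powers is the classical route to the Daleckii–Krein formula (see [Bha97], and [SS08] for that formula in Jordan algebras), and polynomial approximation of isotropic functions appears in [Šil00]. The closest derivation we know is Carlsson's [Car18], for Hermitian matrices. It has the same comparison step, followed by contour integrals and eigenvector computations, which our polynomial replaces. Extracting convergent frames is standard; see [CQT03] and [Bae08].

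## 2 Preliminaries on Jordan frames and Jacobians

Let $\mathcal J$ be a Euclidean Jordan algebra of rank $r$, with unit $e$ and inner product $\langle u,v\rangle=\operatorname{tr}(uv)$. The operator $L(u)$ of multiplication by $u$ is self-adjoint. A *Jordan frame* is a tuple $c=(c_1,\dots,c_r)$ with
$$c_ic_j=\delta_{ij}c_i,\qquad \operatorname{tr}c_i=1,\qquad \textstyle\sum_ic_i=e.$$
Its elements are orthonormal, so the Jordan frames form a compact set. For $x\in\mathbb R^r$ we write $c[x]:=\sum_ix_ic_i$. We use two textbook facts.

**Spectral theorem** ([FK94], Theorem III.1.2). Every $u\in\mathcal J$ equals $c[\lambda(u)]$ for some Jordan frame $c$, where $\lambda(u)$ lists the eigenvalues of $u$ in decreasing order. We call such a $c$ a *frame of $u$*. For every frame, the eigenvalues of $c[x]$ are the $x_i$.

**Peirce decomposition** ([FK94], Section IV.2). For every frame $c$, the space $\mathcal J$ is the orthogonal sum of the lines $\mathbb Rc_i$ and of subspaces $\mathcal J_{ij}$, $i<j$, such that
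$$c[x]\,h=\tfrac12(x_i+x_j)\,h\qquad(h\in\mathcal J_{ij},\ x\in\mathbb R^r).\tag{1}$$
The orthogonal projector on $\mathcal J_{ij}$ is $4L(c_i)L(c_j)$. If $\mathcal J$ is simple, no $\mathcal J_{ij}$ is zero.

Let $\mathcal P$ be the group of $r\times r$ permutation matrices, and let $P_{ij}$ be the transposition of $i$ and $j$.

**Lemma 2.1** *For any two Jordan frames $c,c'$, there are weights $\theta_P\ge0$ with sum $1$ such that*
$$\|c[x]-c'[y]\|^2=\sum_{P\in\mathcal P}\theta_P\|x-Py\|^2\qquad\text{for all }x,y\in\mathbb R^r.\tag{2}$$
*In particular, $\|\lambda(u)-\lambda(v)\|\le\|u-v\|$ for all $u,v\in\mathcal J$.*

**Proof**

Let $W_{ij}:=\langle c_i,c'_j\rangle=\langle L(c_i)c'_j,c'_j\rangle$. These numbers are nonnegative, because the eigenvalues of $L(c_i)$ lie in $\{0,\frac12,1\}$. Each row and column of $W$ sums to $1$. By Birkhoff's theorem, $W$ is a convex combination $\sum_P\theta_PP$. Both sides of (2) then equal $\|x\|^2+\|y\|^2-2x^TWy$. For the last assertion, the rearrangement inequality gives $\|x-Py\|\ge\|x-y\|$ when $x$ and $y$ are in decreasing order. ■

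From now on, $S\subseteq\mathbb R^r$ is invariant under $\mathcal P$, and $g:S\to\mathbb R^r$ is locally Lipschitz and *symmetric*, meaning that $g(Px)=Pg(x)$ for all $P\in\mathcal P$. It generates the *spectral mapping*
$$G(c[x]):=c[g(x)]\qquad(x\in S,\ c\text{ a Jordan frame}).$$
This definition is consistent. Indeed, if $c[x]=c'[y]$, then (2) gives $x=Py$, hence $g(x)=Pg(y)$, whenever $\theta_P>0$. By (2) again, $c[g(x)]=c'[g(y)]$.

Each finite orbit $\mathcal Px$ has an invariant neighborhood $U$ in $S$ on which $g$ is Lipschitz: take a union of small balls at positive distance from each other. Applying (2) to the arguments and to the values of $g$ shows that $G$ is Lipschitz on $\lambda^{-1}(U)$ with the same constant.

We denote by $D_g$ the set of interior points of $S$ where $g$ is differentiable. Then $\partial_Bg(x)$ is the set of limits of $g'(x^m)$ with $x^m\in D_g$ and $x^m\to x$. The same notation applies to $G$.

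For $i<j$, put
$$\Delta_{ij}(x):=\frac{g_i(x)-g_j(x)}{x_i-x_j}\qquad(x\in S,\ x_i\ne x_j),$$
and, for $x\in D_g$,
$$\Omega_{ij}(x):=\begin{cases}\Delta_{ij}(x)&\text{if }x_i\neq x_j,\\ g'_{ii}(x)-g'_{ij}(x)&\text{if }x_i=x_j.\end{cases}$$
Given a frame $c$, an $r\times r$ matrix $A$ and an array $\Omega=(\Omega_{ij})_{i<j}$, define
$$T_c(A,\Omega)h:=\sum_{i,j}A_{ij}\langle c_j,h\rangle c_i+4\sum_{i<j}\Omega_{ij}L(c_i)L(c_j)h.\tag{3}$$
This operator maps $c[y]$ to $c[Ay]$ and multiplies $\mathcal J_{ij}$ by $\Omega_{ij}$. It depends continuously on $(c,A,\Omega)$.

**Lemma 2.2** *Let $c$ be a Jordan frame, $x\in S$ and $v=c[x]$. Then $v\in D_G$ if and only if $x\in D_g$, and in that case*
$$G'(v)=T_c(g'(x),\Omega(x)).$$

**Proof**

If $v\in D_G$, then $x\in D_g$, since $g_i(y)=\langle c_i,G(c[y])\rangle$ for $y$ near $x$. Assume now that $x\in D_g$. By Lemma 2.1, $v$ is interior to the domain of $G$.

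*Step 1: a polynomial mapping tangent to $G$.* Let $\mu_1,\dots,\mu_s$ be the distinct components of $x$. Every permutation fixing $x$ fixes $g(x)$ and commutes with $g'(x)$. Hence there are numbers $\gamma_\alpha,b_\alpha,B_{\alpha\beta}$ such that
$$g_i(x)=\gamma_\alpha,\qquad g'_{ij}(x)=b_\alpha\delta_{ij}+B_{\alpha\beta}\qquad\text{whenever }x_i=\mu_\alpha,\ x_j=\mu_\beta.$$
By Hermite interpolation, choose real polynomials $\phi,\ell_\alpha,\psi_\alpha$ such that, for all $\alpha,\beta$,
$$\phi(\mu_\alpha)=\gamma_\alpha,\quad\phi'(\mu_\alpha)=b_\alpha,\quad\ell_\alpha(\mu_\beta)=\delta_{\alpha\beta},\quad\psi_\alpha(\mu_\beta)=0,\quad\psi'_\alpha(\mu_\beta)=B_{\alpha\beta}.$$
The symmetric mapping
$$f_i(y):=\phi(y_i)+\sum_\alpha\ell_\alpha(y_i)\sum_j\psi_\alpha(y_j)$$
has the same value and Jacobian as $g$ at $x$, and therefore, by symmetry, at $\lambda(v)$. It generates the polynomial mapping
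$$F(z)=\phi(z)+\sum_\alpha\operatorname{tr}(\psi_\alpha(z))\,\ell_\alpha(z).\tag{4}$$
Since $\lambda$ is Lipschitz,
$$\|G(z)-F(z)\|=\|(g-f)(\lambda(z))\|=o(\|z-v\|).$$
So $G$ is differentiable at $v$, and $G'(v)=F'(v)$.

*Step 2: the derivative.* Differentiating $G(c[y])=c[g(y)]$ at $x$ gives $G'(v)c[y]=c[g'(x)y]$.

Now let $h\in\mathcal J_{ij}$, $a:=x_i$ and $b:=x_j$. The derivative of $z\mapsto z^k$ at $v$ along $h$ is $\sigma_kh$, where $\sigma_k:=\sum_{l=0}^{k-1}a^lb^{k-1-l}$. This is clear for $k=0$, and the product rule with (1) gives the induction step:
$$v^kh+v(\sigma_kh)=\tfrac12\big(a^k+b^k+(a+b)\sigma_k\big)h=\sigma_{k+1}h.$$
By linearity, for every polynomial $p$ the derivative of $p(z)$ at $v$ along $h$ is $\frac{p(a)-p(b)}{a-b}\,h$, where the quotient means $p'(a)$ if $a=b$.

As $\operatorname{tr}h=\langle e,h\rangle=0$, each factor $\operatorname{tr}(\psi_\alpha(z))$ in (4) vanishes at $v$ together with its derivative along $h$. Only $\phi$ contributes to $F'(v)h$, and by the choice of $\phi$ we get $G'(v)h=\Omega_{ij}(x)h$. ■

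## 3 Bouligand subdifferential of a spectral mapping

Fix $u$ in the domain of $G$, and abbreviate $\lambda(u)$ to $\lambda$. Lemma 2.2 suggests taking limits of $g'$ and $\Omega$ along the same sequence. We therefore define the closed set
$$\mathcal L_g(\lambda):=\Big\{\lim_{m\to\infty}\big(g'(x^m),\Omega(x^m)\big)\ :\ x^m\in D_g,\ x^m\to\lambda,\text{ and the limit exists}\Big\}.$$
It depends on $g$ and $\lambda$ only, and not on the algebra.

The pairs $(g'(x),\Omega(x))$ are bounded for $x\in D_g$ near $\lambda$. Indeed, if $K$ is a Lipschitz constant of $g$ near $\mathcal P\lambda$, then $\|g'(x)\|\le K$ and
$$|\Delta_{ij}(x)|=\frac{\|g(x)-g(P_{ij}x)\|}{\|x-P_{ij}x\|}\le K.\tag{5}$$

**Theorem 3.1** *Let $\mathcal J$ be a Euclidean Jordan algebra, and let $G$ be generated by a locally Lipschitz symmetric mapping $g$. For every $u$ in the domain of $G$,*
$$\partial_BG(u)=\big\{T_c(A,\Omega)\ :\ c\text{ is a frame of }u,\ (A,\Omega)\in\mathcal L_g(\lambda)\big\}.\tag{6}$$
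*The matrices $A$ that occur in $\mathcal L_g(\lambda)$ are exactly those of $\partial_Bg(\lambda)$, and $\Omega_{ij}=\Delta_{ij}(\lambda)$ whenever $\lambda_i\ne\lambda_j$.*

**Proof**

Let $c$ be a frame of $u$, and let $(A,\Omega)\in\mathcal L_g(\lambda)$ be the limit along a sequence $x^m$. Then $c[x^m]\to u$, and Lemma 2.2 gives
$$G'(c[x^m])=T_c(g'(x^m),\Omega(x^m))\to T_c(A,\Omega).$$

Conversely, let $u^m\in D_G$ with $u^m\to u$ and $G'(u^m)\to V$. Write $u^m=c^m[x^m]$ with $x^m=\lambda(u^m)$. Then $x^m\to\lambda$ by Lemma 2.1, and $x^m\in D_g$ by Lemma 2.2. Along a subsequence, the frames $c^m$ converge to a frame $c$, and the bounded pairs $(g'(x^m),\Omega(x^m))$ converge to some $(A,\Omega)\in\mathcal L_g(\lambda)$. In the limit, $u=c[\lambda]$ and, by Lemma 2.2, $V=T_c(A,\Omega)$.

Finally, a sequence defining a matrix of $\partial_Bg(\lambda)$ has a subsequence along which $\Omega(x^m)$ converges as well. If $\lambda_i\ne\lambda_j$, then $\Delta_{ij}$ is continuous at $\lambda$. This proves the last two assertions. ■

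For piecewise affine mappings, the set $\mathcal L_g(\lambda)$ is explicit.

**Corollary 3.1** *Let $\lambda$ be interior to $S$. Let $C_1,\dots,C_p$ be closed convex cones with nonempty interior that cover $\mathbb R^r$, and suppose that $g(\lambda+d)=g(\lambda)+A_kd$ for small $d\in C_k$. Then $\mathcal L_g(\lambda)$ is the closure of the set of pairs $(A_k,\Omega)$ with*
$$\Omega_{ij}=\frac{(A_kd)_i-(A_kd)_j}{d_i-d_j}\ \text{ if }\lambda_i=\lambda_j,\qquad\Omega_{ij}=\Delta_{ij}(\lambda)\ \text{ otherwise},\tag{7}$$
*where $1\le k\le p$ and $d\in\operatorname{int}C_k$ has distinct components.*

**Proof**

Each such pair is the limit along $\lambda+td$ as $t\downarrow0$, because $g_i(\lambda)=g_j(\lambda)$ when $\lambda_i=\lambda_j$.

Conversely, let $x\in D_g$ be close to $\lambda$, with $x-\lambda\in C_k$. Since $C_k$ is convex with nonempty interior, $g'(x)=A_k$. Let $d$ tend to $x-\lambda$ through points of $\operatorname{int}C_k$ with distinct components, and suppose that $\lambda_i=\lambda_j$. If $x_i\ne x_j$, the quotient in (7) tends to $\Omega_{ij}(x)$. If $x_i=x_j$, then $A_k$ commutes with $P_{ij}$, so the quotient equals $\Omega_{ij}(x)$. The remaining entries of $\Omega(x)$ tend to $\Delta_{ij}(\lambda)$ as $x\to\lambda$. Hence the distance from $(g'(x),\Omega(x))$ to the stated set tends to $0$. ■

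This covers the projection on a symmetric cone, for which $g_i(x)=\max(x_i,0)$; compare [MS06] and [KTX09].

## 4 Validity of the original formula

For a matrix $A$, set
$$\omega_{ij}(A):=\tfrac12(A_{ii}-A_{ij}-A_{ji}+A_{jj}),\qquad
\Omega^A_{ij}:=\begin{cases}\Delta_{ij}(\lambda)&\text{if }\lambda_i\ne\lambda_j,\\ \omega_{ij}(A)&\text{if }\lambda_i=\lambda_j.\end{cases}$$
Theorem 3.1 of [Bae08] asserts that $\partial_BG(u)$ equals
$$\mathcal B(u):=\big\{T_c(A,\Omega^A)\ :\ c\text{ is a frame of }u,\ A\in\partial_Bg(\lambda)\big\}.$$
To match the notation, expand formula (2) of [Bae08] in the operators $Q_{c_i,c_j}=2L(c_i)L(c_j)$, $i\ne j$, and group the terms $(i,j)$ and $(j,i)$.

In both examples below, $\mathcal J$ is the algebra of real symmetric $2\times2$ matrices and $u=0$. In both, $g$ is the gradient of a permutation-invariant function.

**Example 4.1** *(The "only if" part fails.)* This example uses none of our results. Let $g(x)=(|x_1|,|x_2|)^T$, so that $G(X)=|X|=(X^2)^{1/2}$. The set $\partial_Bg(0)$ consists of the matrices $\operatorname{diag}(\epsilon_1,\epsilon_2)$ with $\epsilon_i=\pm1$. The corresponding operators of $\mathcal B(0)$ have eigenvalues $\epsilon_1$, $\epsilon_2$ and $(\epsilon_1+\epsilon_2)/2$, all of which lie in $\{-1,0,1\}$.

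Now take $|\tau|<1$ and
$$X=\begin{pmatrix}\tau+1&0\\0&\tau-1\end{pmatrix},\qquad H=\begin{pmatrix}0&1\\1&0\end{pmatrix}.$$
The mapping $G$ is smooth near the invertible matrix $X$, and $G'(tX)=G'(X)$ for $t>0$. Hence $G'(X)\in\partial_BG(0)$. Differentiating $G(X)^2=X^2$ shows that $Y=G'(X)H$ solves
$$|X|Y+Y|X|=XH+HX=2\tau H.$$
Since $|X|=\operatorname{diag}(1+\tau,1-\tau)$, we get $Y=\tau H$. Thus $\tau$ is an eigenvalue of $G'(X)$, and $G'(X)\notin\mathcal B(0)$ when $\tau\neq0$. This continuum of coefficients is already visible in the description of the projection $(X+|X|)/2$ in [MS06]. ■

**Example 4.2** *(The "if" part fails.)* Let $q$ be an odd Lipschitz function on $(-\frac12,\frac12)$, and let
$$g(x):=q(d)\begin{pmatrix}1\\-1\end{pmatrix},\qquad d:=\frac{x_1-x_2}{2},\qquad R:=\frac12\begin{pmatrix}1&-1\\-1&1\end{pmatrix}.$$
Then $x\in D_g$ exactly when $q'(d)$ exists, and $g'(x)=q'(d)R$. Moreover, $\Omega_{12}(x)$ equals $q(d)/d$ if $d\ne0$, and $q'(0)$ if $d=0$. Note that $\omega_{12}(aR)=a$, and that $T_c(aR,b)$ is diagonalizable with eigenvalues $0,a,b$.

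First take $q(d)=d^2\sin(1/d)$, with $q(0)=0$. Then $q(d)/d\to0=q'(0)$, while the limit points of $q'$ at $0$ fill $[-1,1]$. By Theorem 3.1, with $c$ ranging over all frames,
$$\partial_BG(0)=\{T_c(aR,0):|a|\le1\},\qquad\mathcal B(0)=\{T_c(aR,a):|a|\le1\}.\tag{8}$$
The nonzero operators have rank one in the first set and rank two in the second. So the two sets have only $0$ in common.

Next take $q(d)=d\sin(\ln\ln(1/|d|))$, with $q(0)=0$. This function is not differentiable at $0$, and
$$q'(d)-\frac{q(d)}d=-\frac{\cos(\ln\ln(1/|d|))}{\ln(1/|d|)}\to0\qquad(d\to0).$$
So $q$ is Lipschitz, $\mathcal L_g(0)=\{(aR,a):|a|\le1\}$, and $\partial_BG(0)$ is now the second set in (8).

Both choices give $g(0)=0$ and $\partial_Bg(0)=\{aR:|a|\le1\}$, but their sets $\partial_BG(0)$ differ. Therefore *$u$, $g(\lambda)$ and $\partial_Bg(\lambda)$ do not determine $\partial_BG(u)$.* ■

The next proposition gives the correct relation between $\Omega_{ij}$ and $\omega_{ij}$.

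**Proposition 4.1** *Let $\lambda$ be interior to $S$, and let $i<j$ with $\lambda_i=\lambda_j$. Let $a$ and $b$ be the lower and upper limits of $\Delta_{ij}$ at $\lambda$. Then*
$$I_{ij}:=\{\Omega_{ij}:(A,\Omega)\in\mathcal L_g(\lambda)\}=[a,b]\subseteq\omega_{ij}(\partial_Cg(\lambda)).$$

**Proof**

By (5), $a$ and $b$ are finite. Let $w\in\mathbb R^r$ have $w_i=1$, $w_j=-1$ and zeros elsewhere, so that $\omega_{ij}(A)=\frac12w^TAw$. If $x\in D_g$ and $x_i=x_j$, then $g'(x)$ commutes with $P_{ij}$, and
$$\lim_{t\to0}\Delta_{ij}(x+tw)=\omega_{ij}(g'(x))=\Omega_{ij}(x).$$
Hence $I_{ij}\subseteq[a,b]$.

The function $\Delta_{ij}$ is invariant under $P_{ij}$. For small $\varepsilon$, it is continuous on the connected open set $N_\varepsilon:=\{x:\|x-\lambda\|<\varepsilon,\ x_i>x_j\}$. So the closure of $\Delta_{ij}(N_\varepsilon)$ contains $[a,b]$. The same holds for $\Delta_{ij}(N_\varepsilon\cap D_g)$, because $D_g$ is dense in $N_\varepsilon$ by Rademacher's theorem. Letting $\varepsilon\to0$ and extracting a subsequence along which $(g',\Omega)$ converges, we get $[a,b]\subseteq I_{ij}$.

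Finally, fix $\eta>0$. By the definition of $\partial_Bg(\lambda)$ and the boundedness of $g'$, there is a ball centered at $\lambda$ on which $\omega_{ij}(g')$ stays within $\eta$ of the compact interval $\omega_{ij}(\partial_Cg(\lambda))$. For $x$ in this ball, the segment from $P_{ij}x$ to $x$ lies in the ball and is parallel to $w$. By the theorems of Rademacher and Fubini, for almost every $x$, almost every point of the segment lies in $D_g$. Integrating the derivative of $w^Tg$ along the segment gives
$$\Delta_{ij}(x)=\int_0^1\omega_{ij}\Big(g'\big((1-t)P_{ij}x+tx\big)\Big)\,dt.$$
By continuity, $\Delta_{ij}$ stays within $\eta$ of that interval wherever it is defined in the ball. As $\eta$ is arbitrary, the last inclusion follows. ■

**Theorem 4.1** *Let $\lambda$ be interior to $S$, and consider the condition*

**(C)** *for all $i<j$ with $\lambda_i=\lambda_j$, the function $\omega_{ij}$ is constant on $\partial_Bg(\lambda)$.*

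*If (C) holds, then $\partial_BG(u)=\mathcal B(u)$. The converse is true when $\mathcal J$ is simple and $\partial_Bg(\lambda)$ is at most countable.*

**Proof**

Under (C), Proposition 4.1 and the last assertion of Theorem 3.1 give $\mathcal L_g(\lambda)=\{(A,\Omega^A):A\in\partial_Bg(\lambda)\}$. So (6) reads $\partial_BG(u)=\mathcal B(u)$.

Conversely, assume this equality and the two additional hypotheses. Since no $\mathcal J_{ij}$ is zero, the eigenvalues of $T_c(A,\Omega)$ are those of $A$ together with the $\Omega_{ij}$. The operators of $\mathcal B(u)$ therefore have at most countably many eigenvalues altogether. By (6), every point of every interval $I_{ij}$ is one of them. So each $I_{ij}$ is a single point.

Let $M$ be the set of indices of a repeated eigenvalue of $u$. Permutations of $M$ fix $\lambda$ and permute the functions $\Delta_{ij}$. Hence there is one number $\tau$ with $I_{ij}=\{\tau\}$ for all $i<j$ in $M$. Fix such a pair, a matrix $A\in\partial_Bg(\lambda)$ and a frame $c$ of $u$. We must show that $\rho:=\omega_{ij}(A)-\tau$ is zero. By assumption,
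$$V:=T_c(A,\Omega^A)=T_{c'}(A',\Omega')$$
for some frame $c'$ of $u$ and some $(A',\Omega')\in\mathcal L_g(\lambda)$.

The idempotent $e_M:=\sum_{k\in M}c_k$ is a Lagrange interpolation polynomial in $u$, so it is the same for both frames. Let $E$ be the orthogonal projector on $\{h:e_Mh=h\}$. For either frame, this space is the sum of the Peirce spaces whose indices lie in $M$. Put $Z:=E(V-\tau\,\mathrm{Id})E$.

Since $\Omega'_{kl}=\tau$ for $k<l$ in $M$, the range of $Z$ lies in the span of $c'$. By the Peirce decomposition, the multiplication operators of any two elements of this range commute.

Now work in the frame $c$, and take $0\ne h\in\mathcal J_{ij}$. We have $Zh=\rho h$ and $Z(c_i-c_j)=c[z]$, where $z_i-z_j=2\rho$. Applying the commutator of $L(\rho h)$ and $L(c[z])$ to $c_i$, we obtain
$$0=\rho\big(h(c[z]c_i)-c[z](hc_i)\big)=\rho\Big(\frac{z_i}2-\frac{z_i+z_j}4\Big)h=\frac{\rho^2}{2}\,h.$$
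Hence $\rho=0$. ■

Condition (C) holds when $u$ has distinct eigenvalues, and when $g$ is continuously differentiable near $\lambda$. The countability hypothesis holds for the piecewise affine mappings of Corollary 3.1. It cannot be dropped: the second mapping of Example 4.2 satisfies the original formula but not (C).

## 5 Consequences for Clarke subdifferentials

Taking convex hulls in Theorem 3.1 and using Proposition 4.1 gives an exact description and an upper estimate.

**Corollary 5.1** *The set $\partial_CG(u)$ is the convex hull of the right-hand side of (6). If $\lambda$ is interior to $S$, it is contained in the convex hull of the operators $T_c(A,\Omega)$, where $c$ is a frame of $u$, $A\in\partial_Bg(\lambda)$, and*
$$\Omega_{ij}=\Delta_{ij}(\lambda)\ \text{ if }\lambda_i\ne\lambda_j,\qquad\Omega_{ij}\in\omega_{ij}(\partial_Cg(\lambda))\ \text{ if }\lambda_i=\lambda_j.$$

Convexification does not repair the original formula. For the first mapping of Example 4.2, every element of $\partial_CG(0)$ has trace in $[-1,1]$, while $T_c(R,1)\in\mathcal B(0)$ has trace $2$. In the other direction, $\mathcal B(0)$ consists of multiples of the projector on the traceless matrices, so its convex hull does not contain $T_c(R,0)\in\partial_BG(0)$.
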